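Claude

*Autonomous unpublished manuscript*

LETTER

# Error Entropy at the Optimal Split: A Proof by Grouping

Silva, Felgueiras, Alexandre, and Marques de Sá (2006) showed that, for two univariate classes with continuous densities, the optimal threshold is a critical point of the Shannon entropy of the error if the two classes have equal error probabilities there. This letter gives a proof in which no derivative is computed. By Shannon's grouping rule, the error entropy is a function of two quantities, one minimal and the other maximal at such a threshold. The converse takes a one-line calculation and holds at any finite optimal threshold where the densities do not both vanish. An error-free threshold is a global minimum of the entropy, but the derivative may fail to exist there. The same rule gives short proofs of the companion result for overlapping uniform classes and of the change from entropy maximum to minimum as two gaussian classes with equal priors and variances move apart.

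## 1 Introduction

Error entropy minimization (EEM) trains a system with output $Y$ and target $T$ by reducing the entropy of $E=T-Y$ (Erdogmus & Principe, 2002). Classifiers, however, are judged by their probability of error, so one would like to know when the two criteria agree.

Silva, Felgueiras, Alexandre, and Marques de Sá (2006) studied this question for threshold rules on the line. Their main result, theorem 3 of their letter, says that the optimal threshold is a critical point of the error entropy when the class error probabilities are equal. Their proof and conclusions also assert the converse. Later work treats perceptrons with continuous errors (Silva, Marques de Sá, & Alexandre, 2010) and classification with outliers (Li, Chen, Yoshimura, & Koike, 2019). The subject is covered in the monograph of Marques de Sá, Silva, Santos, and Alexandre (2013).

The 2006 proof first locates the optimal threshold by an auxiliary theorem, proved by cases in an appendix. It then differentiates the entropy, rewrites the critical point equation as a quotient of logarithms, and compares the two conditions. We know of no other proof. As we recall it, the monograph also differentiates directly, but we have not been able to check its text.

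Our proof reveals the error in two stages: first whether a mistake was made, and then which class suffered it. The optimal threshold minimizes the probability of a mistake, and equal class errors maximize the uncertainty of the second stage. Both quantities are therefore stationary, and so is the entropy.

The two-stage decomposition is not new. It is the grouping rule of Shannon (1948), and applying it to the event of a mistake is the standard step in the proof of Fano's inequality (Fano, 1961; Cover & Thomas, 2006). Hu and Xing (2012) study a related quantity, the conditional entropy of $T$ given $Y$, in terms of the two class errors. Our contribution is to apply the decomposition to the theorems of Silva et al. (2006). None of their results is used in the proofs.

Section 2 sets up the problem and the grouping rule. Section 3 treats uniform classes. Section 4, which does not depend on section 3, proves the main theorem and examines the nature of the critical point. Section 5 compares the proofs. Theorems 2 and 3 keep the numbers they have in the 2006 letter.

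## 2 The Split Problem in Grouped Form

Let the class $T\in\{-1,1\}$ have priors $p=\Pr(T=1)>0$ and $q=\Pr(T=-1)>0$. Given $T=t$, let the real input $X$ have density $f_t$ and distribution function $F_t$. A split at $x\in[-\infty,+\infty]$ outputs one label when $X\le x$ and the other when $X>x$. A *Stoller split* $x^*$ is a split with the least probability of error among all thresholds and both labelings (Stoller, 1954). That least probability, $P^*$, is at most $1/2$.

Renaming the classes only changes the sign of $E$, so we may assume that the optimal labeling puts $-1$ on the left. The *class error probabilities* and the total probability of error are then

$$
P_{-1}(x)=q\,(1-F_{-1}(x)),\qquad P_1(x)=p\,F_1(x),\qquad P=P_{-1}+P_1. \tag{2.1}
$$

The error takes the values $-2$, $2$, and $0$ with probabilities $P_{-1}$, $P_1$, and $1-P$. With natural logarithms and $0\log 0=0$, its entropy is

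$$
H=-P_{-1}\log P_{-1}-P_1\log P_1-(1-P)\log(1-P). \tag{2.2}
$$

Let $h(u)=-u\log u-(1-u)\log(1-u)$ be the binary entropy. It vanishes at $0$ and $1$, is symmetric about $1/2$, and is smooth on $(0,1)$. Its derivative $\log\frac{1-u}{u}$ vanishes only at $1/2$, where $h$ attains its maximum. Let $R=P_1/P$ be the share of the mistakes that falls on class $1$, with $R=0$ if $P=0$.

**Lemma 1** (Shannon's grouping rule). *At every threshold,*

$$
H=h(P)+P\,h(R). \tag{2.3}
$$

**Proof.** Put $P_1=PR$ and $P_{-1}=P(1-R)$ in equation 2.2. The first two terms become $-P\log P+P\,h(R)$. ∎

## 3 EEM Splits for Uniform Classes

For uniform classes we need only one consequence of lemma 1: $H\ge h(P)$, with equality exactly when one class error is zero.

**Theorem 2.** *Let classes $-1$ and $1$ be uniform on $[a,b]$ and $[c,d]$, respectively, with $a<c\le b<d$. The global minimizers of $H$ are exactly those points of $\{c,b\}$ that are Stoller splits, and there is at least one.*

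**Proof.** The continuous function $P$ equals $q$ up to $a$, decreases strictly on $[a,c]$, is affine on $[c,b]$, increases strictly on $[b,d]$, and equals $p$ afterward. Its minimum $m$ is thus attained at $c$ or $b$, and nowhere outside $[c,b]$. Also $m<\min(p,q)$, so

$$
m\le P\le\max(p,q)<1-m. \tag{3.1}
$$

The opposite labeling has error $1-P>m$, so $m=P^*$. Lemma 1 and equation 3.1 now give

$$
H\ge h(P)\ge h(P^*),
$$

with equality throughout exactly when $P=P^*$ and one class error is zero. Within $[c,b]$, a class error is zero precisely at $c$ and at $b$. ∎

## 4 EEM Splits for Continuous Densities

**4.1 The Stoller Split as a Critical Point.** Part a of the next theorem is the main theorem of Silva et al. (2006), and part b is its converse.

**Theorem 3.** *Let $f_{-1}$ and $f_1$ be continuous, and let $x^*$ be a Stoller split.*

*(a) If $P_{-1}(x^*)=P_1(x^*)$, then $x^*$ is finite and is a critical point of $H$. Precisely, $H'(x^*)=0$ if $P^*>0$. If $P^*=0$, then $x^*$ is a global minimum of $H$, so $H'(x^*)=0$ whenever this derivative exists.*

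*(b) If $x^*$ is finite and the densities do not both vanish there, then $H'(x^*)$ exists, and it is zero only if $P_{-1}(x^*)=P_1(x^*)$.*

**Proof.** (a) At $\pm\infty$ exactly one class error is zero, so $x^*$ is finite. If $P^*=0$, then $H(x^*)=0$, the least value an entropy can take.

Otherwise $0<P(x^*)\le 1/2$ and $R(x^*)=1/2$, so $P$ and $h(R)$ are differentiable at $x^*$. At that point $P$ has a minimum and $h(R)$ has a maximum. Both therefore have zero derivative, and hence so does $H=h(P)+P\,h(R)$.

(b) Since $P$ is minimal at $x^*$, we have $0=P'=pf_1-qf_{-1}$ there. Both densities are then positive near $x^*$, so both class errors are positive and $0<R(x^*)<1$. Because $P'(x^*)=0$, we may treat $P$ as a constant when differentiating equation 2.3 at $x^*$:

$$
H'(x^*)=P\,h'(R)\,\frac{P_1'}{P}\bigg|_{x^*}=p\,f_1(x^*)\,h'(R(x^*)). \tag{4.1}
$$

This vanishes only if $R(x^*)=1/2$. ∎

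The 2006 letter does not single out error-free splits or vanishing densities. The appendix shows that no proof can avoid these two qualifications. The converse can fail when both densities vanish, and $H$ can have a corner when $P^*=0$.

**4.2 Maximum or Minimum.** The two extrema in the proof pull in opposite directions. Moving the threshold raises $P$ and lowers $h(R)$, and the nature of the critical point depends on which effect is stronger. The following formula measures this. It extends equation 4.7 of Silva et al. (2006), which assumes mutually symmetric classes.

**Proposition 4.** *Under the hypotheses of theorem 3a, suppose that $P^*>0$ and that the densities are continuously differentiable near $x^*$. Then*

$$
H''(x^*)=P''(x^*)\log\frac{2(1-P^*)}{P^*}-\frac{4p^2f_1(x^*)^2}{P^*}. \tag{4.2}
$$

**Proof.** Write $K=h(R)$ and evaluate everything at $x^*$. There $P'=K'=0$ and $K=\log 2$, so equation 2.3 gives

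$$
H''=\big(h'(P)+\log 2\big)P''+PK''.
$$

Since $h'(1/2)=0$ and $h''(1/2)=-4$, we have $K''=-4(R')^2$. Finally, $R'=pf_1/P$. ∎

**4.3 The Gaussian Case.** Take two gaussian classes with equal priors and variances and distinct means. After a change of location and scale, the variance is $1$ and classes $-1$ and $1$ have means $-z$ and $z$, with $z>0$. Let $\varphi$ and $\Phi$ be the standard gaussian density and distribution function. Then

$$
P(x)=\tfrac12\big[\Phi(-x-z)+\Phi(x-z)\big].
$$

The derivative $P'(x)$ has the sign of $x$, and $P(\pm\infty)=1/2$. Hence the Stoller split is $x^*=0$. The class errors are equal there, $P^*=\Phi(-z)$, and $P''(0)=z\varphi(z)$. Equation 4.2 becomes

$$
H''(0)=z\varphi(z)\left[\log\frac{2\Phi(z)}{\Phi(-z)}-\frac{\varphi(z)}{z\,\Phi(-z)}\right]. \tag{4.3}
$$

As $z$ runs over $(0,\infty)$, the logarithm increases from $\log 2$ to $\infty$. For the other term, substitute $u=z+s/z$ in $\Phi(-z)=\int_z^\infty\varphi(u)\,du$. This gives a classical formula for Mills' ratio,

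$$
\frac{z\,\Phi(-z)}{\varphi(z)}=\int_0^\infty e^{-s-s^2/(2z^2)}\,ds,
$$

whose right-hand side increases from $0$ to $1$. The bracket in equation 4.3 therefore increases strictly and continuously from $-\infty$ to $+\infty$, and it has exactly one zero $z_0$.

The Stoller split is thus a strict local maximum of the error entropy for $z<z_0$ and a strict local minimum for $z>z_0$. This proves the existence and uniqueness of the turning distance $2z_0$, which Silva et al. (2006) found numerically to be about $1.405$.

## 5 Discussion and Conclusions

The main theorem rests on two textbook facts: the grouping rule and the vanishing of a derivative at an extremum. The original proof was not long, but each of its stages has now been removed. Part a of theorem 3 needs no theorem locating the split, no formula for $H'$, and no quotient of logarithms. One could shorten the original argument by replacing its auxiliary theorem with the equation $P'(x^*)=0$, but the conclusion would still come from a cancellation in a computed derivative. Equation 2.3 shows the reason for that cancellation and makes the computation unnecessary.

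Part a also never divides by a density, so it covers splits at which the densities vanish. In fact it uses the densities only to know that the class errors are differentiable. The same argument applies to any family of two-class classifiers with parameters in an open subset of $\mathbb{R}^n$. If $P$ has a local minimum at which the class errors are differentiable and equal, and $0<P<1$ there, then the gradient of $H$ vanishes at that point.

Finally, one identity now accounts for results that previously had separate proofs. For uniform classes, some optimal split puts all the mistakes on one class, so $h(R)$ is minimal together with $P$, and EEM finds that split. With equal, positive class errors, $h(R)$ is maximal while $P$ is minimal, and the optimal split can be either kind of extremum.

## Appendix: Two Boundary Cases

**A.1 The Converse Can Fail Where Both Densities Vanish.** Let $u$ and $v$ be continuous densities supported in $[-2,-1]$ and $[1,2]$, with distribution functions $U$ and $V$. Take $p=q=1/2$ and

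$$
f_{-1}=0.9\,u+0.1\,v,\qquad f_1=0.2\,u+0.8\,v.
$$

Then $P=0.5-0.35\,(U-V)$ lies between $0.15$ and $0.5$ and equals $0.15$ on $[-1,1]$. Hence $0$ is a Stoller split. The entropy is constant on $[-1,1]$, so $H'(0)=0$. Nevertheless, $P_{-1}(0)=0.05$ and $P_1(0)=0.1$.

**A.2 An Error-Free Split Can Be a Corner.** Let $f_1$ be a continuous density that vanishes for $x\le0$ and equals $1/\log(1/x)$ for small $x>0$. Take $f_{-1}(x)=f_1(-x)$ and $p=q=1/2$. Both class errors are zero at $x^*=0$. At every threshold at least one of them is zero, so $H=h(P)$, with $P(x)=F_1(|x|)/2$. By l'Hôpital's rule,

$$
P(x)\sim\frac{|x|}{2\log(1/|x|)}\qquad(x\to0).
$$

Since $h(s)\sim s\log(1/s)$ as $s\to0^+$, we obtain $H(x)\sim|x|/2$. Thus $H$ has a global minimum at $0$ but no derivative there.
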